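# Bayes-Optimal In-Context Learning Is Hard for All but Finitely Many Non-Affine Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

A task is a uniformly random string of $N$ bits, and the label of an example is a fixed predicate of a few of these bits or their negations. We ask for which predicates an efficient learner can reach the Bayes risk under every input distribution. Assuming that learning parity with noise (LPN) is hard over small prime fields, we answer this up to finitely many predicates.

- **A dichotomy.** Affine predicates are easy, and every other predicate with sufficiently many relevant variables is hard on typical noiseless episodes. For all $\alpha>1$ and $\gamma\in(0,1)$, the Bayes risk can be negligible after $N\log^2N$ examples while efficient learners still have risk $N^{1-\gamma-\alpha}$ after $N^\alpha$ examples.
- **The simplest families are already hard.** Under binary LPN, the same holds for disjunctions of four literals and for binarized perceptrons on 6-sparse data. Here one input distribution defeats all polynomial-size circuits, however they were trained, and the exponent is optimal.

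The proof makes an arbitrary wide predicate evaluate short sums, each of which exposes its summands with probability $1/2$. Arranged on an expander, the unexposed sums percolate and can hide an LPN instance.

## 1 Introduction

An in-context learner is Bayes-optimal if it predicts the label of a query as well as the posterior does. Li [Li26] studied the cost of this property when each label depends on few bits of the task, and proved two kinds of lower bound. For disjunctions and binarized perceptrons, which are easy to learn, the posterior is hard to compute on contexts that a random task almost never produces. For Goldreich's random local functions, typical episodes are hard, but the predicate is assumed to be pseudorandom.

This suggests that typical episodes are hard only for predicates of a cryptographic kind. A disjunction seems to hide too little, since one negative label exposes every bit that it reads. We therefore ask: *which predicates make Bayes-optimality expensive on typical episodes?* With finitely many possible exceptions, all of them do, apart from the affine ones.

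### 1.1 The model

Let $P\colon\{0,1\}^k\to\{0,1\}$ depend on all its variables. The class $\mathsf{SL}_P$ of *signed local functions* has tasks $w\in\{0,1\}^N$. An input is a $k$-tuple of literals on distinct bits of $w$, and its label is $P$ applied to their values. We also use two classes from [Li26]. In $\mathsf{LD}_k$, the label is a disjunction of at most $k$ literals. In $\mathsf{BP}_k$, an input $x\in\{-1,0,1\}^N$ has at most $k$ nonzero entries and label $\mathbf 1[\langle 2w-\mathbf 1,x\rangle\ge0]$.

In an *episode*, $w$ is uniform and $m+1$ inputs are drawn from a distribution $\mathcal D$, independently of each other and of $w$. A learner $\mathsf L$ sees the first $m$ inputs with their labels, called the *context*, and predicts the label of the last. Its error probability is the *risk* $R_m(\mathsf L)$. The *Bayes risk* $R_m^*$ is the least risk of any predictor. There is no label noise.

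### 1.2 Results

Call a class *Bayes-hard* if for all $\alpha>1$ and $\gamma\in(0,1)$ there are input distributions $\mathcal D_N$, each supported on at most $N$ inputs, such that:

1. $R_m^*\le N^{-\omega(1)}$ for all $m\ge N\log^2N$.
2. Every polynomial-size circuit family $\mathsf L$, even when given the table of $\mathcal D_N$, has $R_m(\mathsf L)\ge N^{1-\gamma-\alpha}$ for all large $N$ and all $m\le N^\alpha$.

The distribution $\mathcal D_N$ may itself be drawn at random before the episode, in which case both risks are averaged over it. If it is not random, the class is *Bayes-hard for a fixed distribution*.

**Theorem A (The dichotomy).** *There is an absolute constant $k_0$ such that the following holds for every predicate $P$ that depends on at least $k_0$ variables.*

1. *If $P$ is affine over $\mathbb F_2$, the posterior predictive of $\mathsf{SL}_P$ is computable exactly in polynomial time.*
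2. *Otherwise there is a prime $p\le292$ such that $\mathrm{LPN}_p$ (Hypothesis 2.3) implies that $\mathsf{SL}_P$ is Bayes-hard.*

The constant $k_0$ comes from Ramsey's theorem and is very large. For the families of [Li26], small localities suffice.

**Theorem B (Disjunctions and perceptrons).** *Under $\mathrm{LPN}_2$, the classes $\mathsf{LD}_4$ and $\mathsf{BP}_6$ are Bayes-hard for a fixed distribution. For $\mathsf{LD}_4$ under that distribution, Gaussian elimination finds a task consistent with the context, except with negligible probability, whenever $m\ge N\log^2N$.*

A linear program learns both classes with risk $O(N\log m/m)$ [Li26, Theorem 5.2]. So the bound at $m=\lfloor N^\alpha\rfloor$ is tight up to a factor $N^\gamma\log N$. Put differently, for inverse-polynomial $\varepsilon$, about $N/\varepsilon$ examples bring an efficient learner within $\varepsilon$ of the Bayes risk. Theorem B says that nearly that many are necessary, even when the Bayes predictor needs only $N\log^2N$.

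Open Problem 5 of [Li26] asks whether the Bayes risk of perceptrons is itself hard to reach at logarithmic locality. Under LPN it is, already at locality 6.

**Consequences for transformers.** A transformer with polynomial size, precision and chain of thought is a polynomial-size circuit. Theorem B therefore applies to it after unlimited pretraining on the very distribution on which it is tested.

### 1.3 Techniques

**Sums that leak.** Consider the eight clauses that exclude the odd assignments to four bits. If the parity is even, their labels reveal only that fact. If it is odd, they reveal all four bits. A Ramsey argument shows that every wide predicate evaluates short sums in a similar way, over some prime field.

**Percolation.** We split a long sum into short sums at the vertices of a graph, with random masks on the edges. Half of the vertices leak. At degree four, the others still form a giant component, which reveals only the total of the summands placed in it.

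**Noise from the prior.** If $a\wedge b_1,\dots,a\wedge b_r$ are all zero, then $a$ is probably zero, but not certainly. A sum of many such bits stays noisy when most of them leak. This supplies the noise of an LPN instance.

### 1.4 What is new

Splitting a sum with masks comes from [AIK06]. Viewing noisy leakage as occasional full leakage comes from [DDF14]. The percolation lemma adapts the argument of [ABS04], which follows [AKS82]. The contributions are Theorems A and B, the extraction of leaking sums from an arbitrary wide predicate, and an encoding of LPN that survives their leakage.

### 1.5 Organization

Section 2 states the tools and the hypothesis. Section 3 analyzes predicates, Section 4 hides one bit, and Section 5 passes to episodes. Sections 6 and 7 cover related work and open problems. Full proofs are in the appendices.

## 2 Preliminaries

Logarithms are binary. The *weight* $|x|$ of a string is its number of ones. We write $\partial_iP(x)=P(x)\oplus P(x\oplus e_i)$, which does not depend on $x_i$. A predicate is affine exactly when every $\partial_iP$ is constant. Circuits may be randomized, and we ignore exponentially small rounding errors in sampling.

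### 2.1 Imported results

**Imported Theorem 2.1 (Sensitivity [Sim83]).** *If $P$ depends on $k$ variables, there is a point $x$ with $\partial_iP(x)=1$ for $\Omega(\log k)$ indices $i$.*

**Imported Theorem 2.2 (Expanders [Mor94]).** *There are $C_0,c_0>0$ such that, for all large $v$, there is a connected 4-regular graph with between $v$ and $C_0v$ vertices and girth $\Omega(\log v)$, in which every set $X$ of at most half the vertices has at least $c_0|X|$ neighbors outside $X$.*

We use Ramsey's theorem in the following form. For every $\ell$, any 2-coloring of the subsets of a large enough set has an $\ell$-element subset within which the color depends only on cardinality.

### 2.2 The hypothesis

**Hypothesis 2.3 ($\mathrm{LPN}_p$).** There is a constant $\eta\in(0,1)$ with the following property. Let $A\in\mathbb F_p^{n^2\times n}$ and $s\in\mathbb F_p^n$ be uniform. Let each entry of $e$ independently be uniform with probability $\eta$ and zero otherwise. Then polynomial-size circuits have negligible advantage in distinguishing $(A,As+e)$ from uniform.

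This is the standard assumption [BFKL93], over $\mathbb F_p$ and restricted to $n^2$ samples.

## 3 What a wide predicate can measure

A *gate* of $P$ is obtained by substituting constants for some arguments and literals on distinct task bits for the others. We identify a gate with its negation, which carries the same information. Section 5 removes the constants.

Fix a prime $p$ and an integer $t\ge1$. A *word* is a block of $t$ task bits, and a *cell* is a word or a single bit. The *value* of a cell is its weight modulo $p$. A *test* is a signed sum of the values of at most four disjoint cells.

**Definition 3.1 (Leaky tests).** $P$ *has leaky tests* over $\mathbb F_p$ if one of the following holds for some $t$.

- **Type I.** $p=2$, $t=1$, and the disjunction of four literals is a gate. The *gadget* of a test consists of the clauses that exclude its assignments of value 1.
- **Type II.** There are $\varepsilon,\varepsilon'\ge0$ with $4\varepsilon+\varepsilon'\le1/2$ as follows. A uniform word takes each value with probability at least $(1-\varepsilon)/p$. Each test has a *gadget*, a constant-size list of gates on its cells and on fresh bits, whose labels determine the value of the test. Given the contents of the cells, these labels have law $(1-\varepsilon')Q+\varepsilon'Q'$, where $Q,Q'$ are distributions and $Q$ depends only on the value of the test.

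**Theorem 3.2.** *There is $k_0$ such that every predicate that depends on at least $k_0$ variables has leaky tests over $\mathbb F_p$ for some prime $p\le292$.*

*Proof sketch.* Some wide gate is a nonconstant function of the weight. If its middle range is constant, we find a disjunction. If that range has a short period, we can measure weights modulo the period. Otherwise we can measure weights exactly (Appendix A). □

**Lemma 3.3.** *If $P$ is not affine, the conjunction of two bits is a gate.*

*Proof.* Some $\partial_i\partial_jP$ equals 1 at some point. Fix the other coordinates as in that point. The resulting function of two bits has an odd number of ones, so it is a conjunction up to negations. □

## 4 Hiding one bit

**Definition 4.1 (Lock).** A *lock* for a class, or for a set of gates, gives for each large $n$ a list of $n^{O(1)}$ inputs on $n^{O(1)}$ uniform task bits. The list is sampled by a polynomial-size circuit, independently of the bits. One input is the *target*, and the others form the *body*. Given the list and the labels of the body:

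1. some predictor finds the label of the target except with probability $n^{-\omega(1)}$;
2. there is a constant $c>0$ such that every polynomial-size circuit family errs on that label with probability at least $c$, for all large $n$.

The lock is *fixed* if the list is not random.

### 4.1 The network

**Lemma 4.2.** *There is $\delta>0$ such that, for all large $v$, there is a connected rooted graph $G$ with $O(v)$ vertices and maximum degree 4 with the following properties. At least $v$ vertices, called sockets, have degree 2. If the root is closed and every other vertex is open independently with probability $1/2$, then with probability $1-e^{-\Omega(v)}$ some open component contains a $\delta$ fraction of the sockets.*

*Proof sketch.* Subdivide a maximal matching in an expander of large girth. A supercritical branching process gives many large clusters, and a second round of opening joins them (Appendix B). □

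### 4.2 The construction

Let $P$ be non-affine with leaky tests over $\mathbb F_p$. Put $M=n^2$, $r=\lceil\log n\rceil$ and $T=\lambda2^r$, where $\lambda$ is a large integer constant. Draw a uniform matrix $A\in\mathbb F_p^{M\times(n+1)}$ with columns $0,\dots,n$. The following cells are the *terminals*.

- One bit $u$, which is the target.
- For $0\le i\le n$ and $j\in[M]$, a group of $n$ words called *shares*. We write $z_{ij}$ for the sum of their values.
- For $j\in[M]$, the *noise bits* $a_{j1},\dots,a_{jT}$.

Each noise bit $a$ gets fresh bits $b_1,\dots,b_r$ and the *noise gates* $a\wedge b_1,\dots,a\wedge b_r$. It is *quiet* if all their labels are zero.

The body will reveal the values of the linear forms

$$u-z_{01},\qquad z_{ij}-z_{i,j+1}\quad(j<M),\qquad \sum_{i=0}^nA_{ji}z_{ij}+\sum_{l=1}^Ta_{jl}\quad(j\le M).\tag{1}$$

Write each form as a sum of *terms*, each a terminal times a coefficient in $\{0,\pm1\}$. In the last form, every share of $z_{ij}$ occurs in $p-1$ terms. The first $A_{ji}$ of them have coefficient 1 and the others have coefficient 0.

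Give each form its own copy of $G$, with $v=n^8$. Orient its edges and put a fresh word, a *mask*, on each. Assign each term to its own socket, called its *port*. The assignment does not depend on $A$ and is chosen in the proof. The test at a vertex is

$$\text{incoming masks}-\text{outgoing masks}+\text{the term at this vertex, if any}.$$

The tests in a copy add up to its form. The body consists of the gadgets of all these tests and all the noise gates.

**Theorem 4.3.** *Under $\mathrm{LPN}_p$, for suitable $\lambda$ and ports, this is a lock for the gates of $P$.*

*Proof sketch.* The forms give noisy linear equations in $(z_{i1})_i$, which determine $z_{01}$ and hence $u$. Call a terminal safe if all its ports lie in giant components of non-leaking vertices. The labels depend on the safe terminals only through the forms. With constant probability, enough terminals are safe that predicting $u$ breaks LPN (Appendix B). □

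## 5 From one bit to episodes

**Lemma 5.1 (Removing constants).** *Under the assumptions of Theorem 4.3, $\mathsf{SL}_P$ has a lock.*

*Proof sketch.* Let $k$ extra task bits stand in for the constants. They are correct with probability $2^{-k}$. Add examples that are uninformative in that case and give the target away otherwise (Appendix C). □

**Lemma 5.2 (Fixed locks).** *Under $\mathrm{LPN}_2$, both $\mathsf{LD}_4$ and $\mathsf{BP}_6$ have fixed locks.*

*Proof sketch.* A socket has only two masks, so its test has room to read an entry of $A$ from the task (Appendix C). □

**Theorem 5.3.** *If $\mathsf{SL}_P$, $\mathsf{LD}_k$ or $\mathsf{BP}_k$ has a lock, it is Bayes-hard. If the lock is fixed, it is Bayes-hard for a fixed distribution.*

*Proof sketch.* Use many small independent locks. Make their bodies frequent and their targets rare (Appendix C). □

**Corollary 5.4.** *Under $\mathrm{LPN}_2$, there is a non-uniform family of distributionally one-way functions [IL89] in which every output bit is a disjunction of at most four literals.*

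*Proof.* Map the bits of the fixed $\mathsf{LD}_4$ lock to the labels of its body. Suppose a circuit samples preimages whose joint law with the labels is within $c/2$ of the true one. Its value of $u$ agrees with the predictor of Definition 4.1(1) except with probability $c/2+o(1)$. So it predicts the true $u$ with error $c/2+o(1)$, a contradiction. □

**Remark 5.5 (Signs are necessary).** Theorem A fails for disjunctions of positive literals. If every variable of the query occurs in a negative example, the label is 0. Otherwise, raising a remaining variable to 1 preserves consistency, so the posterior predictive is at least $1/2$. The classical elimination algorithm is thus exactly Bayes-optimal.

## 6 Related work

**Bayes-optimal prediction.** The closest work is [Li26], whose model we use. Its average-case bound assumes a local pseudorandom generator, as in [DV21], with a predicate that depends on the desired polynomial gap in sample size. Here one predicate gives every polynomial gap. In exchange, our input distributions are constructed, whereas that bound holds for uniform inputs.

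**Local cryptography.** Applebaum, Ishai and Kushilevitz built one-way functions of locality three from the hardness of decoding [AIK06]. They later used encodings that leak part of their input [AIK18]. These constructions choose their gates, while ours must work with a prescribed gate. On random hypergraphs, hardness depends strongly on the predicate: correlation with one or two inputs allows inversion at a large linear number of outputs [BQ12]. Theorem A shows that such correlations do not make Bayes prediction easy for general input distributions.

**Leakage.** Circuits whose wires leak at random are studied in [ISW03, Ajt11, DDF14]. Ajtai uses expanders, and [DFZ19] analyzes leakage through graph connectivity. In our setting there are no internal wires, the predicate dictates the leakage, and the leakage rate is $1/2$.

**Computational sample complexity.** Servedio [Ser00] proved sample gaps for a cryptographically defined subclass of decision lists. Daniely, Linial and Shalev-Shwartz [DLS13] proved them for agnostic learning of sparse halfspaces. Vafa and Vaikuntanathan [VV25] based the search problem for symmetric perceptrons on lattice problems. None of these treats noiseless labels from a uniformly random task.

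## 7 Open problems

**Open Problem 1 (Small predicates).** Are $\mathsf{LD}_3$ and $\mathsf{BP}_3$ Bayes-hard? Our argument stops at degree four, because site percolation at $1/2$ is critical on the cubic tree.

**Open Problem 2 (Weaker hypotheses).** Does Theorem A follow from binary LPN alone, or from any one-way function in $\mathrm{NC}^1$?

## A Proofs for Section 3

Proofs are divided into numbered claims, each followed by its justification. A list of gates *reads* a quantity if the labels and the quantity determine each other.

### Proof of Theorem 3.2

Let $K=292$. Choose $t_0$ so large that, for every $2\le q\le K$, the weights modulo $q$ of $K$ independent uniform $t_0$-bit strings take each value in $\mathbb Z_q^K$ with probability at least $0.9\,q^{-K}$. Put $\ell=3K+(K+4)t_0$.

⟨1⟩1. *If $k$ is large enough, there is $f\colon\{0,\dots,\ell\}\to\{0,1\}$ with $f(0)\ne f(1)$ such that $f(i+|y|)$ is a gate whenever $y$ consists of at most $\ell-i$ literals on distinct bits.*

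PROOF: Negate variables so that the point of Imported Theorem 2.1 is the origin. Color each set of sensitive coordinates by the value of $P$ at its indicator vector. Ramsey's theorem gives $\ell$ coordinates on which $P$ is a function $f$ of the weight when all others are zero. Sensitivity gives $f(0)\ne f(1)$. Now substitute $i$ ones, the literals $y$, and zeros.

⟨1⟩2. *Suppose that for all $0\le j<j'\le K$ there is $0\le i\le\ell-K$ with $f(i+j)\ne f(i+j')$. Then $P$ has type II with $p=2$, $t=1$, $\varepsilon=0$ and $\varepsilon'=1/2$.*

PROOF: The gates of ⟨1⟩1 read the weight of any $K$ or fewer bits. Let $W\le4$ be the weight of the bits in a test. Let $U,V,Z$ be the weights of three fresh blocks of 144 bits. The gadget reads

$$W+U+V,\qquad U+Z,\qquad V+Z.$$

Their sum has the parity of $W$, so the labels determine the test.

The readings are unchanged when $(W,U,V,Z)$ becomes $(W+2,U-1,V-1,Z+1)$. The statistical distance between $\mathrm{Bin}(144,1/2)$ and its shift by one equals its largest point mass, which is at most $1/12$. So the laws of the readings for $W$ and $W+2$ are within $1/4$.

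At most three values of $W$ have a given parity. The pointwise minimum of their laws therefore has mass at least $1/2$. Normalize it to obtain $Q$.

⟨1⟩3. *Otherwise, $f$ agrees on $[K,\ell-K]$ with a periodic function on $\mathbb Z$ of least period $q\le K$.*

PROOF: For some $j<j'$ we have $f(x)=f(x+j'-j)$ for all $x\in[j,j+\ell-K]$. This interval contains $[K,\ell-K]$.

⟨1⟩4. *If $q=1$, then $P$ has type I.*

PROOF: Since $f(0)\ne f(1)$, there is a largest $i<K$ with $f(i)\ne f(K)$. On four literals $y$, the gate $f(i+|y|)$ is their disjunction, up to negation.

⟨1⟩5. *If $q\ge2$ and $p$ is a prime divisor of $q$, then $P$ has type II with $t=t_0$ and $\varepsilon=\varepsilon'=0.1$.*

PROOF: The condition on words follows from the choice of $t_0$. Since $q$ is the least period, the gates $f(K+i+|y|)$ for $0\le i<q$ read $|y|\bmod q$, for up to $(K+4)t_0$ literals $y$. Negating a block negates its weight up to a known constant, so we can also read signed sums of weights.

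Let $W$ be the signed sum of the weights of the cells in a test. Let $V_1,\dots,V_p$ be the weights of fresh words. The gadget reads, modulo $q$,

$$W+V_1+\dots+V_p\qquad\text{and}\qquad V_i-V_1\quad(2\le i\le p).$$

This is equivalent to reading $W+pV_1$ and the differences, so it determines $W\bmod p$.

If $(V_i\bmod q)_i$ is uniform, the differences are uniform, and $W+pV_1$ is independently uniform on $W+p\mathbb Z_q$. This law depends only on $W\bmod p$. The true law of $(V_i\bmod q)_i$ is a mixture that gives weight $0.9$ to the uniform law.

⟨1⟩6. Q.E.D. The cases ⟨1⟩2, ⟨1⟩4 and ⟨1⟩5 are exhaustive. □

## B Proofs for Section 4

### Proof of Lemma 4.2

Take $G_0$ from Imported Theorem 2.2 with at least $4v$ vertices, and assume $c_0\le1$. It has at least $8v$ edges, and each edge meets at most six others. So a maximal matching has at least $v$ edges. Subdivide each of them by a socket to obtain $G$, and let $\sigma=\Theta(v)$ be the number of sockets.

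We may treat the root like any other vertex, since conditioning on its being closed at most doubles the failure probability. Open vertices in two independent rounds, with probabilities $0.45$ and $1/11$. The total probability is $1/2$. Call a first-round component *large* if it has at least $h$ vertices, where $h\ge2$ is a constant chosen below.

⟨1⟩1. *There is $\theta>0$, independent of $h$, such that large components contain at least $3\theta\sigma$ sockets with probability $1-e^{-\Omega(v)}$.*

PROOF: Explore outward from a socket. Every vertex of $G_0$ has three onward edges, at most one of them subdivided. Up to half the girth, the exploration dominates a fixed Galton–Watson process of mean $2(0.45)+0.45^2>1$. So for some $\theta>0$, every fixed $h$ and large $v$, each socket lies in a large component with probability at least $4\theta$.

This event depends only on the ball of radius $h$ around the socket. The bounded-differences inequality gives the claim.

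⟨1⟩2. *Let $X,Y$ be disjoint unions of large components, each with at least $\theta\sigma$ sockets. The second round connects them except with probability $e^{-c_1v}$, where $c_1>0$ does not depend on $h$.*

PROOF: Each socket of $X$ has a neighbor in $X$, and distinct sockets have distinct neighbors. So $X$ and $Y$ each contain at least $\theta\sigma$ vertices of $G_0$.

Suppose $Z$ separates them in $G_0$ and $|Z|<\theta\sigma/2$. The components of $G_0-Z$ that meet $X$, and those that meet $Y$, form two disjoint sets of size at least $\theta\sigma/2$. Expansion of the smaller set gives $|Z|\ge c_0\theta\sigma/2$.

By Menger's theorem, there are $\Omega(v)$ vertex-disjoint paths from $X$ to $Y$. At least half of them have length $O(1)$, also in $G$. The second round opens each of these entirely with constant probability, independently.

⟨1⟩3. Q.E.D.

PROOF: Assume the event of ⟨1⟩1. If no final component contains $\theta\sigma$ sockets, group the final components greedily. This splits the large components into sets $X,Y$ as in ⟨1⟩2 that are not connected. There are at most $2^{|G|/h}$ splits, so a union bound succeeds for large $h$. Take $\delta=\theta$. □

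### Proof of Theorem 4.3

Let $s=(z_{i1})_{0\le i\le n}$ and $\omega=e^{2\pi\mathrm i/p}$. The *cells at a vertex* are its masks and the terminal of its term, even if the coefficient is zero.

⟨1⟩1. *The matrix and the labels determine $u$ except with probability $e^{-\Omega(n^2)}$.*

PROOF: The labels determine all the forms (1), and hence every $z_{ij}-s_i$. A noise bit that is not quiet equals 1. Subtracting known quantities from the last forms gives $y_j=\langle A_j,s\rangle+\tilde e_j$, where $\tilde e_j$ counts the quiet noise bits in row $j$ that equal 1.

The $\tilde e_j$ have law $\mathrm{Bin}(T,2^{-r-1})$ and are independent of each other and of $(A,s)$. Hence

$$|\mathbb E\,\omega^{\tilde e_j}|\ge(1-2^{-r})^T\ge4^{-\lambda}.$$

For $s'\ne s$, the residuals $y_j-\langle A_j,s'\rangle$ are independent and uniform. By Hoeffding's inequality, $s$ is the unique maximizer of $\bigl|\sum_j\omega^{y_j-\langle A_j,s'\rangle}\bigr|$, except with probability $p^{n+1}e^{-\Omega(M)}$. The first form then gives $u$.

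⟨1⟩2. *There is an efficiently samplable random variable $\Pi$, independent of $A$, that marks vertices open or closed and has these properties.*

- *(i) Roots are closed, and the other vertices are open independently with probability $1/2$.*
- *(ii) Given $A$ and $\Pi$, the terminals are independent, with known laws that do not involve $A$. The bit $u$, the noise bits and their fresh bits remain independent and uniform. A share whose ports are all open has a uniform value.*
- *(iii) The gadget labels can be sampled efficiently, with the correct conditional law, from $A$, $\Pi$, the test values and the contents of the cells at closed vertices.*

PROOF: In type I, let $\Pi$ list the values of the tests at non-root vertices, and call such a vertex open if its value is 0. Since $G$ is connected, uniform masks make these values independent and uniform, whatever $A$ and the terminals are. This gives (i) and (ii). At an open vertex all clauses hold, and at a closed vertex the cells determine the labels. This gives (iii).

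In type II, write the law of each word as a mixture. With probability $1-\varepsilon$ its value is uniform, and otherwise we call the word *spoiled*. Assign each mask to one of its endpoints and each share to one of its ports. A vertex receives at most four words.

Close a vertex if one of its assigned words is spoiled or if its gadget uses the component $Q'$. These events are independent across vertices and have probability at most $4\varepsilon+\varepsilon'\le1/2$. Use further independent coins to raise the probability to $1/2$, and close the roots. Let $\Pi$ record all these choices. Properties (i)–(iii) follow from Definition 3.1. Moreover, given $\Pi$, all words are independent, and a mask with two open endpoints has a uniform value.

⟨1⟩3. *In each copy of $G$, let the core be an open component with the most sockets, with ties broken by a fixed rule. Call a terminal safe if all its ports lie in cores. Let $\mathcal E$ be the event that:*

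- *$u$ is safe;*
- *every $z_{ij}$ has a safe share;*
- *every row $j$ has at least $\delta T/4$ noise bits that are safe and quiet.*

*The ports can be chosen so that $\Pr[\mathcal E]\ge\delta/2$.*

PROOF: The joint law of the open vertices and the quiet bits does not depend on the ports. Draw these first, and then choose each port independently and uniformly among the sockets. There are $O(n^3)$ forms with $O(n^2)$ terms each, so two ports collide with probability $O(n^7/v)=o(1)$. By Lemma 4.2, all cores contain a $\delta$ fraction of the sockets with probability $1-o(1)$.

Given such cores, the terminals are safe independently. A share has at most $p+1$ ports, so it is safe with probability at least $\delta^{p+1}$. A noise bit is safe and quiet with probability at least $\delta/2$. Each $z_{ij}$ has $n$ shares and $T\ge n$, so the last two conditions fail with probability $o(1)$, by Chernoff and union bounds. The bit $u$ is safe with probability at least $\delta$.

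Thus $\mathcal E$ holds without collisions with probability at least $\delta-o(1)$. Fix the ports by averaging.

⟨1⟩4. *Let $B$ consist of $\Pi$, the labels of the noise gates and the contents of the unsafe terminals. From $A$, $B$ and the values of the forms, one can efficiently sample labels for the body that have the correct joint law with $A$, $B$ and $u$.*

PROOF: Let $\xi$ assign an element of $\mathbb F_p$ to each terminal, agreeing with $B$ on the unsafe ones. Consider the following experiment. Draw the masks from their law given $\Pi$. In type I, this means uniformly among the masks for which the non-root tests, evaluated with $\xi$, have the values in $\Pi$. Output all test values and the cells at closed vertices. Terminals at closed vertices are unsafe, so their contents are in $B$. When $\xi$ is the true assignment, the output has the true conditional law.

Let $\xi'$ be another such assignment with the same values of the forms. In each copy of $G$, the changes in the terms are supported on the core and sum to zero. So there is an $\mathbb F_p$-valued flow on a spanning tree of the core that cancels the change at every vertex. It is found by removing leaves one at a time.

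Adding this flow to the mask values preserves every test value and every cell at a closed vertex. It also carries the law of the masks for $\xi$ to their law for $\xi'$. In type I it is a bijection between the two solution sets. In type II it translates independent uniform values.

Hence $\xi$ and $\xi'$ give the same output law. The sampler finds some $\xi'$ by Gaussian elimination, runs the experiment, and applies ⟨1⟩2(iii). The argument is purely linear, so $\xi'$ may give safe bits values outside $\{0,1\}$.

⟨1⟩5. *Condition on $A$ and on a value of $B$ in $\mathcal E$. After known quantities are subtracted, the values of the forms are*

$$u-s_0,\qquad d,\qquad As+e+e'.$$

*Here $u,s,d,e,e'$ are independent, the first three are uniform, $e$ is the noise of Hypothesis 2.3, and $e'$ is efficiently samplable from $B$.*

PROOF: By ⟨1⟩2(ii), $u$ is a uniform bit, and the safe shares make the $z_{ij}$ independent and uniform. So the vector $d$ of differences is uniform and independent of $s$. It determines every $z_{ij}-s_i$.

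The safe quiet noise bits are independent Bernoulli variables with mean $\beta=1/(2^r+1)$. All other noise bits are known from $B$. Let $E_j$ be the sum modulo $p$ of the safe quiet bits in row $j$. For $g\not\equiv0\pmod p$,

$$|1-\beta+\beta\omega^g|^2\le1-\beta\bigl(1-\cos(2\pi/p)\bigr).$$

There are at least $\delta T/4$ summands, and $\beta T\ge\lambda/2$. So for large $\lambda$,

$$|\mathbb E\,\omega^{gE_j}|\le\exp\!\Bigl(-\frac{\lambda\delta}{16}\bigl(1-\cos(2\pi/p)\bigr)\Bigr)\le\frac{1-\eta}{p}.$$

Fourier inversion gives $\Pr[E_j=x]\ge\eta/p$ for every $x$. Define $e'_j$ by

$$\Pr[e'_j=x]=\frac{\Pr[E_j=x]-\eta/p}{1-\eta}.$$

Then $e_j+e'_j$ has the law of $E_j$.

⟨1⟩6. Q.E.D.

PROOF: Step ⟨1⟩1 gives the first property of a lock. For the second, take a polynomial-size predictor of $u$, and let $(A',y)$ be an LPN challenge.

Prepend a uniform column $A^{(0)}$ to $A'$ to obtain $A$. Sample $B$, and reject if $\mathcal E$ fails. Otherwise sample $u,s_0,d,e'$, and form the values in ⟨1⟩5 with $A^{(0)}s_0+y$ in place of $As+e$. Generate labels by ⟨1⟩4, run the predictor, and accept if it errs.

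If $y$ is an LPN vector, the simulation is exact. So the acceptance probability is at most the error of the predictor. If $y$ is uniform, the values of the forms are independent of $u$. So the acceptance probability is $\Pr[\mathcal E]/2\ge\delta/4$. By $\mathrm{LPN}_p$, the predictor errs with probability at least $\delta/5$ for large $n$. □

## C Proofs for Section 5

### Proof of Lemma 5.1

Add $k$ task bits $\pi$. In every gate, replace the constants by literals on distinct bits of $\pi$, so that the gate is unchanged when $\pi=0$.

Consider the inputs made of one literal of $u$ and $k-1$ literals of $\pi$. Call such an input a *probe* if its label does not depend on $u$ when $\pi=0$. Since $P$ is not constant, some such input is not a probe. Take it as the target. Add to the body all probes and all inputs on $\pi$ alone.

⟨1⟩1. *Polynomial-size circuits err on the target with probability at least $2^{-k}\delta/5$.*

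PROOF: When $\pi=0$, the added labels are constants and the target label is a literal of $u$. Apply Theorem 4.3.

⟨1⟩2. *A predictor that knows $\pi$ finds the target label except with negligible probability.*

PROOF: If $\pi=0$, use Theorem 4.3. If some probe depends on $u$ under $\pi$, its label gives $u$.

Otherwise, let $y$ list the values of any $k-1$ distinct bits of $\pi$, in any order. Translation by $y$ maps the zero set of each $\partial_iP$ into itself. It is an involution, so it preserves $\partial_iP$.

If $\pi$ is not constant, then for any position there are two such lists that differ only there. Every $\partial_iP$ is then constant, which is impossible. Hence $\pi=1^k$.

Now all derivatives of $P(x)\oplus P(\bar x)$ vanish, so this function is a constant. Complementing all task bits changes every label by that constant and turns $\pi$ into 0. The first case applies to the complemented task.

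⟨1⟩3. Q.E.D.

PROOF: Suppose $\pi\ne\pi'$ give the same labels to all inputs on these $k$ bits. Then $P$ is invariant under translation by every permutation of $\pi\oplus\pi'$. If this vector is not constant, $P$ is invariant under flipping any two coordinates, and so is affine. Hence $\pi'=\bar\pi$, and $P(x)=P(\bar x)$ for all $x$.

So either the body determines $\pi$, or it determines $\pi$ up to complement and the tasks $w,\bar w$ agree on every input. In the latter case, run the predictor of ⟨1⟩2 with either candidate. An error requires that predictor to fail at $w$ or at $\bar w$, which has negligible probability. □

### Proof of Lemma 5.2

⟨1⟩1. *$\mathsf{LD}_4$ has a fixed lock.*

PROOF: The disjunction of four bits is non-affine and has type I. The gates in its lock are inputs of $\mathsf{LD}_4$, so no constants are needed.

Make each $A_{ji}$ a task bit, and add an input that reads it. At a port with coefficient $A_{ji}$, the test is now a function of four bits: $A_{ji}$, one share and two masks. Use the clauses that exclude the assignments on which this function is 1.

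The labels still determine the test value. They are all 1 when that value is 0, and they are always determined by $A$ and the cells at the vertex. The proof of Theorem 4.3 uses nothing else about type I gadgets. The list of inputs no longer depends on $A$.

⟨1⟩2. *$\mathsf{BP}_6$ has a fixed lock.*

PROOF: Add two task bits $\pi_1,\pi_2$, as in the padding gadget of [Li26, Imported Theorem 2.11]. Represent each clause by its vector of signs. For width three, also put $+1$ at $\pi_1$. For width four, put $+1$ at both $\pi_1$ and $\pi_2$. When $\pi_1=\pi_2=1$, the perceptron computes the clause.

Add inputs with labels $\pi_1$, $\pi_2$, $u\vee\pi_1$ and $u\vee\pi_2$. With probability $1/4$ we have $\pi_1=\pi_2=1$. Then these four labels are constant, and we have the lock of ⟨1⟩1. Otherwise they reveal $u$. □

### Proof of Theorem 5.3

Let $n^C$ bound the numbers of bits and inputs of the lock. Put

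$$n=\lfloor N^{\gamma/(2C)}\rfloor,\qquad J=\lfloor N/(2n^C)\rfloor,\qquad\rho=1/\lceil N^\alpha\rceil.$$

Place $J$ independent locks on disjoint task bits. Give each target probability $\rho$, and spread the remaining probability evenly over the bodies. Since $J\rho\le1/2$, every input in a body has probability at least $1/N$. This defines $\mathcal D_N$, which is fixed if the lock is.

⟨1⟩1. *$R_m^*\le N^{-\omega(1)}$ for $m\ge N\log^2N$.*

PROOF: The context contains every body except with probability at most $Ne^{-\log^2N}$. A predictor can then answer queries from the bodies by lookup, and targets by Definition 4.1(1). The Bayes predictor does at least as well for each value of $\mathcal D_N$.

⟨1⟩2. *For large $N$, all $j\le J$ and all $m\le N^\alpha$, the learner errs with probability at least $c$ given that target $j$ is drawn as the query and is not drawn in the context.*

PROOF: Given lock $j$ and the labels of its body, a circuit can sample the other locks, their task bits and the conditioned context, and then run the learner. Its size is polynomial in $n$. If the claim failed for infinitely many $N$, we could hardwire one failing triple $(N,j,m)$ for each of infinitely many $n$. This contradicts Definition 4.1(2).

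⟨1⟩3. Q.E.D.

PROOF: The $J$ events in ⟨1⟩2 are disjoint, and each has probability $\rho(1-\rho)^m\ge\rho/4$. For large $N$ we have $J\ge N^{1-\gamma/2}/3$. So the risk is at least $cJ\rho/4\ge N^{1-\gamma-\alpha}$. □

### Proofs of Theorems A and B

If $P$ is affine, each example is an affine equation in $w$. Gaussian elimination decides whether the context determines the label of the query, and finds it if so. Otherwise the posterior predictive is $1/2$. This proves Theorem A(1). Theorem A(2) follows from Theorems 3.2 and 4.3, Lemma 5.1 and Theorem 5.3.

The hardness in Theorem B follows from Lemma 5.2 and Theorem 5.3. For its last statement, suppose the context contains all the bodies. The matrices are then known. The labels of a gadget either impose one affine equation or fix all its bits, and an observed target fixes one bit. A noise bit that is not quiet is known, together with its fresh bits. For a quiet noise bit, setting its fresh bits to zero satisfies its gates whatever its own value. What remains is an affine system that the true task satisfies, and any solution gives a consistent task. □
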